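\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fC}{\mathfrak{C}}

\begin{document}

\title{Decoupling Under Observation Constraints:\\ the Sharp Constant is $1-1/e$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One element must be picked, irrevocably, from each of $M$ independent sequences of nonnegative i.i.d.\ random variables, and only $K$ sequences can be observed at a time. The main theorem of Tsopelakos and Milenkovic states that their decoupling approach, which fixes the number of samples of every sequence in advance, earns at least $0.745$ of the optimal expected reward. We show that this statement is false, so it has no proof at full strength. On an explicit Bernoulli instance every fixed allocation earns less than $0.7$ of the optimum, and no constant above $1-1/e\approx 0.632$ is possible. We then give a short, self-contained proof that decoupling attains $1-1/e$ when the samples are allocated by stopping values instead of expected maxima. The proof uses no prophet inequality. For the original allocation, with optimal stopping on each sequence, we prove that the worst-case ratio lies between $1/2$ and $0.62$. The constant $0.745$ remains valid against policies with a fixed sampling schedule.
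\end{abstract}

\section{Introduction}
Posted pricing \cite{correa} and computational sprinting \cite{huang} both require a decision maker to accept or reject values as they arrive. When many streams run in parallel and only a few can be inspected at once, the decision maker must also choose where to look. Tsopelakos and Milenkovic \cite{TM} formulated this joint sampling and stopping problem for i.i.d.\ sequences. They proposed to decouple it, by dividing the observations among the sequences beforehand and then stopping each sequence separately.

Their analysis relies on the i.i.d.\ Prophet Inequality, which compares the best stopping rule with the expected maximum. Hill and Kertz \cite{HK} obtained the ratio $1-1/e$, and the sharp ratio, approximately $0.745$, is established in \cite{kertz,correa}. According to \cite[Theorem 3.1]{TM}, the decoupled policy earns the same fraction $0.745$ of the joint optimum.

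That theorem does not hold, because an adaptive policy can reuse the observations left over by a sequence that stops early. We disprove it, and we prove in its place that decoupling with the right allocation guarantees $1-1/e$, which is best possible.

The closest earlier result is due to Asadpour and Nazerzadeh \cite{AN}, who proved that non-adaptive policies attain a tight $1-1/e$ fraction of the adaptive optimum in stochastic submodular maximization over a matroid. Our counterexample is their coverage instance \cite[Section 3.1]{AN}, adjusted so that every sequence receives a pick. Their model keeps all observed values, as does the recent study of restart allocation in \cite{bae}. Combining such a bound with the Prophet Inequality pays once for giving up adaptivity and again for giving up recall. Our proof shows that a single factor $1-1/e$ pays for both. Its ingredients are classical: a budget imposed only in expectation, as in \cite{alaei}, the threshold-plus-excess bound of \cite{SC}, the geometric recursion from the analysis of greedy algorithms \cite{NWF}, and systematic rounding \cite{madow}.

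Section II fixes the model. Section III contains the counterexample and the corrected theorem. Section IV computes the allocation and determines what can be kept of the original criterion. Section V works out two further examples.

\section{Problem formulation}
Write $[n]:=\{1,\ldots,n\}$ and let $K<M\le Kn$. The variables $X_i(m)$, $i\in[M]$, $m\in[n]$, are independent, nonnegative and integrable. For each $i$ they have the known distribution of a variable $X_i$.

A sampling rule $R$ sets $R_i(m)=1$ if $X_i(m)$ is observed, and $R_i(m)=0$ otherwise. This choice may depend on everything observed before time $m$, and it must satisfy
\begin{equation}\label{cons}
\sum_{i=1}^M R_i(m)=K,\qquad m\in[n].
\end{equation}
The picks are made at times $T=(\tau_1,\ldots,\tau_M)\in[n]^M$, each a stopping time for the observations. A picked element must have been observed, i.e., $R_i(\tau_i)=1$, as is implicit in \cite[(14)--(15)]{TM}. Independent randomization is allowed. With $\cC(K)$ the class of these policies, the joint optimum is
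\begin{equation*}
J^*:=\sup_{(R,T)\in\cC(K)}\sum_{i=1}^M\Exp[X_i(\tau_i)].
\end{equation*}

Two quantities describe a single sequence with $k$ observations. The first is the expected maximum
\begin{equation*}
W_i(k):=\Exp\Big[\max_{m\in[k]}X_i(m)\Big].
\end{equation*}
The second is the optimal stopping value $V_i(k)\le W_i(k)$. By backward induction, $V_i(0)=0$ and
\begin{equation}\label{dp}
V_i(k+1)=V_i(k)+\Exp\big[(X_i-V_i(k))^+\big].
\end{equation}
The optimal rule, called Single-DP in \cite{TM}, accepts an observation that has $k$ more to follow if it is at least $V_i(k)$.

\section{The Decoupling Approach}
A decoupled policy is built in three steps.
\begin{enumerate}[(i)]
\item Choose an allocation $(n_1,\ldots,n_M)$ from the set $\fC(K)$ of vectors in $[n]^M$ with sum $Kn$.
\item List $n_1$ copies of the index $1$, then $n_2$ copies of $2$, and so on. Observe the sequence in position $j$ at the time $m\in[n]$ with $m\equiv j \pmod n$. This is the wrap-around rule of \cite{mcn}. Since $n_i\le n$, each time receives $K$ distinct sequences.
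\item Stop each sequence separately, on its own $n_i$ observations.
\end{enumerate}
With Single-DP in step (iii), the reward is $\sum_iV_i(n_i)$. There are two natural criteria for step (i):
\begin{align}
J_W&:=\max_{\fC(K)}\sum_{i=1}^M W_i(n_i),\label{critW}\\
J_V&:=\max_{\fC(K)}\sum_{i=1}^M V_i(n_i).\label{critV}
\end{align}
As the sequences are independent, $J_V$ is the best reward of any policy with a fixed sampling schedule, and $J_V\le J_W$. Theorem 3.1 of \cite{TM} asserts that criterion \eqref{critW} yields at least $0.745J^*$. The next result refutes this, whatever allocation and stopping rules are used.

\begin{theorem}\label{neg}
For every $K$ there is an instance with $J_W<0.7J^*$. For every $K$ and $\varepsilon>0$ there is an instance with $J_W<(1-1/e+\varepsilon)J^*$.
\end{theorem}

\begin{IEEEproof}
Take integers $L,\ell\ge2$, set $M=KL$ and $n=(\ell+1)L$, and let all variables be Bernoulli with mean $1/\ell$. Then $W_i(k)=1-(1-1/\ell)^k$ is concave in $k$, and every allocation has average $\ell+1$. Hence
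\begin{equation}\label{static}
J_W\le M\big(1-(1-1/\ell)^{\ell+1}\big).
\end{equation}

For an adaptive policy, split the sequences into $K$ groups of $L$, and observe one sequence of each group at a time, in order. Stay with the $j$th sequence of a group until it shows a $1$ or time $n-L+j$ is reached. Pick that element and move to the next sequence. Observations after the last pick are arbitrary. The deadlines ensure that every sequence receives a pick.

Let $B$ count the ones observed in a group during the first $n-L=\ell L$ instants. No deadline falls in this period, so the group earns at least $\min\{B,L\}$. The variable $B$ is binomial, with mean $L$ and variance at most $L$, so
\begin{equation*}
\Exp[\min\{B,L\}]=L-\tfrac12\Exp|B-L|\ge L-\tfrac12\sqrt L .
\end{equation*}
Therefore
\begin{equation*}
\frac{J_W}{J^*}\le\frac{1-(1-1/\ell)^{\ell+1}}{1-1/(2\sqrt L)}.
\end{equation*}
For $\ell=20$ and $L=100$ the right side is less than $0.66/0.95<0.7$. It tends to $1-1/e$ as $\ell,L\to\infty$.
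\end{IEEEproof}

\textit{Remark}: The counterexample does not depend on our conventions. Allowing $n_i=0$ leaves \eqref{static} unchanged. Allowing an unobserved element to be picked raises its exponent by at most one, and $(1-0.95^{22})/0.95<0.72$. Adding independent $U[0,\delta]$ noise, $\delta<1$, gives the variables densities. It raises $J_W$ by at most $M\delta$, and the adaptive policy can still recognize the ones.

We now prove the corrected theorem. Its constant is optimal by Theorem~\ref{neg}.

\begin{theorem}\label{main}
The decoupled policy with criterion \eqref{critV} and Single-DP earns $J_V\ge(1-1/e)J^*$.
\end{theorem}

\begin{IEEEproof}
Fix any policy in $\cC(K)$, and let
\begin{equation*}
r_i:=\Exp[X_i(\tau_i)],\qquad s_i:=\sum_{m=1}^n\Exp[R_i(m)].
\end{equation*}
Then $1\le s_i\le n$, and $\sum_is_i=Kn$ by \eqref{cons}. For $z\ge0$,
\begin{equation}\label{path}
X_i(\tau_i)\le z+\sum_{m=1}^nR_i(m)\,(X_i(m)-z)^+ .
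\end{equation}
Since $R_i(m)$ is independent of $X_i(m)$, this gives
\begin{equation}\label{key}
r_i\le z+s_i\,\Exp[(X_i-z)^+],\qquad z\ge0 .
\end{equation}
Put $z=V_i(k)$ and use \eqref{dp} to get
\begin{equation*}
r_i-V_i(k+1)\le(1-1/s_i)\,(r_i-V_i(k)).
\end{equation*}
By induction from $V_i(0)=0$,
\begin{equation}\label{geo}
V_i(k)\ge\big(1-(1-1/s_i)^k\big)\,r_i .
\end{equation}

It remains to round the $s_i$. Let $S_i:=s_1+\cdots+s_i$ with $S_0:=0$, let $\xi$ be uniform on $[0,1)$, and set
\begin{equation*}
k_i:=\lfloor S_i+\xi\rfloor-\lfloor S_{i-1}+\xi\rfloor .
\end{equation*}
The $k_i$ sum to $Kn$, and $k_i\in\{\lfloor s_i\rfloor,\lceil s_i\rceil\}$ has mean $s_i$. In particular $(k_1,\ldots,k_M)\in\fC(K)$. With $\theta_i:=s_i-\lfloor s_i\rfloor$, the inequality $1-x\le e^{-x}$ gives
\begin{equation*}
\Exp\Big[\Big(1-\frac1{s_i}\Big)^{k_i}\Big]
=\Big(1-\frac1{s_i}\Big)^{\lfloor s_i\rfloor}\Big(1-\frac{\theta_i}{s_i}\Big)\le \frac1e .
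\end{equation*}
Thus $J_V\ge\sum_i\Exp[V_i(k_i)]\ge(1-1/e)\sum_ir_i$, and the policy was arbitrary.
\end{IEEEproof}

\textit{Remark}: The right side of \eqref{path} also bounds the largest observed element of sequence $i$. Hence the guarantee holds even against adaptive policies that may return to rejected observations.

\section{Maximization Problem}
We first solve \eqref{critV}, and then return to the original criterion \eqref{critW}.

\subsection{Computing the allocation}
By \eqref{dp}, $V_i$ is nondecreasing, and so its increments are nonincreasing. Problem \eqref{critV} is therefore solved exactly by marginal allocation \cite{fox}. Start from $n_i=1$ for all $i$. Give each of the remaining $Kn-M$ observations to a sequence whose next increment is largest among those with $n_i<n$. This collects the $Kn-M$ largest available increments. It takes $O(Kn)$ evaluations of \eqref{dp} and, with a heap, $O(Kn\log M)$ comparisons.

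\subsection{Guarantees for the original criterion}
The i.i.d.\ Prophet Inequality \cite{correa} states that, for any finite number of nonnegative i.i.d.\ variables, a threshold stopping rule earns at least $0.745$ of their expected maximum. This rule is called PI-thresholding in \cite{TM}. We use it only in the next theorem.

\begin{theorem}\label{fixed}
With criterion \eqref{critW}, both Single-DP and PI-thresholding earn at least $0.745$ of the best reward under a fixed sampling schedule, and hence at least $0.47J^*$.
\end{theorem}

\begin{IEEEproof}
By the Prophet Inequality, either method earns at least $0.745J_W\ge0.745J_V$. Apply Theorem~\ref{main}, noting that $0.745(1-1/e)>0.47$.
\end{IEEEproof}

For Single-DP, a direct argument gives more.

\begin{theorem}\label{half}
With criterion \eqref{critW}, Single-DP earns at least $J^*/2$.
\end{theorem}

\begin{IEEEproof}
Let $(n_1,\ldots,n_M)$ attain \eqref{critW}, and let $r_i,s_i$ be defined as above for an arbitrary policy. Put $p_i(x):=\Pro(X_i>x)$ and, for $t\ge1$,
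\begin{align*}
G_i(t)&:=\int_0^\infty\min\{1,tp_i(x)\}\,dx\\
&\phantom{:}=\min_{z\ge0}\big\{z+t\,\Exp[(X_i-z)^+]\big\}.
\end{align*}
The two expressions agree because $p_i$ decreases to zero. By \eqref{key}, $r_i\le G_i(s_i)$. Also, \eqref{key} holds with $(G_i(t),t)$ in place of $(r_i,s_i)$, and hence so does \eqref{geo}. Convexity gives $\int_{t-1}^tdy/y\ge1/(t-\frac12)$, that is,
\begin{equation}\label{mid}
(1-1/t)^{t-1/2}\le1/e,\qquad t>1 .
\end{equation}
It follows that
\begin{equation}\label{VG}
V_i(n_i)\ge(1-1/e)\,G_i(n_i+\tfrac12).
\end{equation}

The increments of $W_i$,
\begin{equation}\label{inc}
\begin{aligned}
\Delta_i(k)&:=W_i(k+1)-W_i(k)\\
&\phantom{:}=\int_0^\infty p_i(x)(1-p_i(x))^k\,dx,
\end{aligned}
\end{equation}
are nonincreasing in $k$. Let $\lambda:=\max\{\Delta_i(n_i):n_i<n\}$, which is defined because $K<M$. Moving one observation cannot improve \eqref{critW}, so $\lambda\le\Delta_i(n_i-1)$ whenever $n_i>1$. We claim that, with $\gamma:=0.795$,
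\begin{equation}\label{claim}
G_i(n_i+\tfrac12)+\lambda(s_i-n_i)\ge\gamma\,G_i(s_i).
\end{equation}
The terms in $\lambda$ cancel on summing over $i$. Since $(1-1/e)\gamma>1/2$, the theorem then follows from \eqref{VG}.

To prove \eqref{claim}, write $k=n_i$ and $t=k+\frac12$. Note that $s_i>k$ forces $k<n$, while $s_i<k$ forces $k>1$. By \eqref{inc} and the bounds on $\lambda$, it suffices to show, for $p\in(0,1]$ and $s\ge0$, that
\begin{multline*}
\min\{1,tp\}+(s-k)^+p(1-p)^k\\
-(k-s)^+p(1-p)^{k-1}\ge\gamma\min\{1,sp\}.
\end{multline*}
The left side minus the right side is continuous and piecewise linear in $s$. Its breakpoints are $k$ and $1/p$, and it is nondecreasing beyond both. So only $s\in\{0,k,1/p\}$ need be checked. The case $s=k$ is clear, and $s=0$ follows from $kp(1-p)^{k-1}\le\min\{1,kp\}$. For $s=1/p$, put $w:=kp$.

Suppose $w\le1$. If $tp\ge1$, the left side is at least $1$. Otherwise it equals $w+p/2+(1-w)(1-p)^k$. We have
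\begin{equation*}
e^{-w}-(1-p)^k\le k(e^{-p}-1+p)\le kp^2/2\le p/2 ,
\end{equation*}
and the tangent at $w=\frac12$ gives $e^{-w}\ge0.6(1.5-w)$. So the left side is at least
\begin{equation*}
w+(1-w)e^{-w}\ge0.9-0.5w+0.6w^2\ge\tfrac{191}{240}>\gamma .
\end{equation*}

Suppose $w>1$, so that $k\ge2$. The left side is now $1-(w-1)(1-p)^{k-1}$. Apply the AM--GM inequality to $w-1$ and $k-1$ copies of $k(1-p)/(k-1)$, which sum to $k-1$. With \eqref{mid}, this gives
\begin{equation*}
(w-1)(1-p)^{k-1}\le(1-1/k)^{2k-1}\le e^{-2},
\end{equation*}
and $1-e^{-2}>\gamma$.
\end{IEEEproof}

\section{Computational examples}
Both examples are computed by hand. The first locates the error in \cite{TM}, and the second shows that the change of criterion in Theorem~\ref{main} is necessary.

\subsection{Two fair coins}
The proof in \cite{TM} rests on the inequality $J^*\le J_W$, numbered (9) there. Take $M=2$, $K=1$, $n=3$, and Bernoulli variables of mean $1/2$. Then $J_W=\frac34+\frac12=\frac54$.

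Now start by observing the first sequence. If it shows a $1$, pick it and spend both remaining observations on the second. Otherwise, observe each sequence once and pick what appears. The reward is
\begin{equation*}
\tfrac12\big(1+\tfrac34\big)+\tfrac12\big(\tfrac12+\tfrac12\big)=\tfrac{11}{8}>J_W .
\end{equation*}
The faulty step is \cite[(16)]{TM}. The sample counts of an adaptive policy do obey the budget on every path. However, they depend on the observed values, so they cannot be treated as a fixed allocation inside the expectation.

\subsection{The original criterion falls below $1-1/e$}
Let $p:=1-2^{-1/\ell}$. Since $\ell p\to\ln2>9/13$ as $\ell\to\infty$, we can fix an integer $\ell$ with $(13\ell-9)p>9$. Take $K=1$, $M=9L$ and $n=13\ell L$. Every variable is nonzero with probability $p$. In $4L$ sequences of type $a$, a nonzero value equals $6+2/\varepsilon$ with probability $\varepsilon$ and $6$ otherwise, so its mean is $8$. In $5L$ sequences of type $b$, it equals $7$. By \eqref{inc},
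\begin{align*}
\Delta_a(k)&=6p(1-p)^k+2p(1-\varepsilon p)^k,\\
\Delta_b(k)&=7p(1-p)^k .
\end{align*}
Fix $\varepsilon>0$ small enough that $\Delta_a(k)>3.5p$ exactly when $k<2\ell$. Also, $\Delta_b(k)>3.5p$ exactly when $k<\ell$. Hence the unique maximizer of \eqref{critW} gives $2\ell$ observations to each sequence of type $a$, and $\ell$ to each of type $b$.

Since $\Exp[(X_a-z)^+]=p(8-z)$ for $0\le z\le6$, recursion \eqref{dp} gives $V_a(k)=8(1-(1-p)^k)$ for $k\le2\ell$. Thus $V_a(2\ell)=6$, and similarly $V_b(\ell)=3.5$. Single-DP earns $41.5L$ in total.

Compare this with the adaptive policy from Theorem~\ref{neg}, run on one group of $M$ sequences and picking nonzero values. The number of nonzero values in its first $n-M$ observations is binomial with mean $(13\ell-9)pL$. By the law of large numbers, all $9L$ picks are nonzero with probability tending to one as $L\to\infty$. The policy ignores the sizes of nonzero values, so
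\begin{equation*}
J^*\ge(4\cdot8+5\cdot7-o(1))L=(67-o(1))L .
\end{equation*}
As $41.5/67<0.62$, this example and Theorem~\ref{half} place the worst-case ratio of criterion \eqref{critW} with Single-DP between $1/2$ and $0.62$. We have not determined its exact value.

\end{document}
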